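\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Reduction Theorem for Anti-commuting Solutions of the Yang-Baxter-like Matrix Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdalrahman, Zhu, Ding and Huang proved that, for a square complex matrix $A$, the solutions of $AXA=XAX$ that anti-commute with $A$ are exactly the anti-commuting solutions for the nilpotent part of $A$, bordered by zeros. We prove this in a few lines, with no Sylvester equations and no case distinction on the eigenvalues. If $B$ is such a solution, then the matrix $ABA=BAB$ both anti-commutes and commutes with $A$. Hence $A^3B=BA^3=0$, and the theorem follows.
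\end{abstract}

\section{Introduction}

The equation that arose in the work of Yang \cite{yang} and Baxter \cite{baxter} in statistical physics has given its name to the \emph{Yang-Baxter-like matrix equation}
\begin{equation}\label{yb}
AXA=XAX,
\end{equation}
where $A$ is a fixed $n\times n$ complex matrix and $X$ is unknown. A broad account of (\ref{yb}) is given in \cite{dd}.

The best understood solutions are those that commute with $A$. Ding and Rhee \cite{dr} built such solutions from spectral projections, and the whole commuting class was later described in \cite{dong,ddh,swj}. Results on non-commuting solutions usually restrict the coefficient, for instance to have rank one \cite{tian}, to have one or two Jordan blocks \cite{ma}, or to satisfy a prescribed polynomial identity \cite{ddd}.

Abdalrahman, Zhu, Ding and Huang \cite{azdh} left $A$ arbitrary and studied the \emph{anti-commuting solutions}, that is, the solutions $B$ of (\ref{yb}) with $AB=-BA$. Their main result \cite[Theorem 3.9]{azdh} says that, in a Jordan basis, these are obtained by bordering with zeros the anti-commuting solutions for the part of $A$ that belongs to the eigenvalue $0$. Their proof is the only one we know. It first analyzes the Sylvester equation $UX=-XV$, one pair of Jordan blocks at a time. It then sorts the nonzero eigenvalues into two groups, neither containing a pair $\pm\nu$, and cuts the unknown into nine blocks. Six blocks vanish by the Sylvester theory, and two more by the quadratic equation.

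The purpose of this paper is to prove the same theorem, for every $A$, without any of these steps. We never solve the linear equation $AX=-XA$. Instead we use both equations at once. The left side of (\ref{yb}) contains the unknown once and the right side contains it twice, so moving $A$ across the two sides produces opposite signs. This gives $A^3B=BA^3=0$, and it only remains to cancel a nonsingular block.

The theorem itself and the reformulation in Lemma \ref{equiv} are due to \cite{azdh}. The closest precursor of our sign argument is the last step of the proof there, which separates the linear and quadratic terms because they occupy different blocks. Multiplying (\ref{yb}) by $A$ and regrouping is a familiar device; see \cite[Lemma 3.9]{ma}. Splitting $A$ into nilpotent and nonsingular parts is also standard, and is applied to (\ref{yb}) in \cite{ddd}. Our contribution is the identity $A^3B=BA^3=0$, which we have not seen elsewhere, and the proof that it yields.

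Section 2 establishes the identity. Section 3 deduces the reduction theorem, Theorem \ref{main}, and then lists the solutions explicitly when every Jordan block for the eigenvalue $0$ has size at least five. Section 4 contains two examples, the second of which shows that the exponent $3$ cannot be lowered. Section 5 concludes.

\section{Preliminary Results}

The following lemma is the only preparation that we need.

\begin{lemma}\label{key}
Let $A$ and $B$ be $n\times n$ complex matrices with $AB=-BA$ and $ABA=BAB$. Then
\[
A^3B=BA^3=0.
\]
\end{lemma}

\begin{proof}
Moving $A$ across a product of $A$'s and $B$'s changes the sign once for each factor $B$. Therefore
\[
A(ABA)=A(BAB)=(BAB)A=(ABA)A=-A(ABA),
\]
so $A^2BA=0$. Now $A^3B=-A^2BA=0$ and $BA^3=-A^3B=0$.
\end{proof}

\section{Anti-commuting Solutions of the Yang-Baxter-like Matrix Equation}

The theorem of \cite{azdh} states the quadratic condition in two forms, so we first recall why they agree.

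\begin{lemma}\label{equiv}
If $AB=-BA$, then $ABA=BAB$ is equivalent to $B(B-A)A=0$.
\end{lemma}

\begin{proof}
We have $ABA=-BA^2$ and $BAB=-B^2A$, and the difference of these is $B(B-A)A$.
\end{proof}

Every $n\times n$ complex matrix can be written as $A=WJW^{-1}$ with
\begin{equation}\label{J}
J=\begin{bmatrix}J_0&0\\0&C\end{bmatrix},\qquad J_0\ \text{nilpotent},\quad C\ \text{nonsingular},
\end{equation}
where either diagonal block may be absent. For example, let $J$ be the Jordan canonical form of $A$, with the blocks for the eigenvalue $0$ placed first. Conjugation by $W$ preserves sums and products. Hence $B=WKW^{-1}$ is an anti-commuting solution of (\ref{yb}) exactly when $K$ is an anti-commuting solution of
\begin{equation}\label{yb1}
JYJ=YJY.
\end{equation}

\begin{theorem}\label{main}
Let $J$ be as in (\ref{J}). The anti-commuting solutions of (\ref{yb1}) are precisely the matrices
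\[
K=\begin{bmatrix}K_1&0\\0&0\end{bmatrix}
\]
in which $K_1$ is an anti-commuting solution of $J_0YJ_0=YJ_0Y$, or equivalently, in which $J_0K_1=-K_1J_0$ and $K_1(K_1-J_0)J_0=0$. In particular, if $A$ is nonsingular, then (\ref{yb}) has no anti-commuting solution other than $0$.
\end{theorem}

\begin{proof}
Let $K=\left[\begin{smallmatrix}K_1&K_2\\K_3&K_4\end{smallmatrix}\right]$ be an anti-commuting solution, partitioned like $J$. Lemma \ref{key} gives $J^3K=KJ^3=0$, so
\[
C^3K_3=0,\qquad C^3K_4=0,\qquad K_2C^3=0.
\]
Since $C$ is nonsingular, $K=\diag(K_1,0)$.

For any matrix $K$ of this shape,
\[
JK+KJ=\diag(J_0K_1+K_1J_0,\,0),\qquad JKJ-KJK=\diag(J_0K_1J_0-K_1J_0K_1,\,0).
\]
Thus $K$ is an anti-commuting solution for $J$ if and only if $K_1$ is one for $J_0$. Lemma \ref{equiv} gives the second form of the condition.
\end{proof}

In \cite{azdh} the Jordan form is written as $\diag(J_0,J_1,J_2)$, where $J_1$ and $J_2$ carry the nonzero eigenvalues. Taking $C=\diag(J_1,J_2)$ gives \cite[Theorem 3.9]{azdh} in full. The rest of the paper is supplementary and is not needed for that result.

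\begin{remark}\label{q}
The same argument applies over any field to the relation $AB=qBA$ (see \cite{hms} for its history), provided that the scalar $q$ is neither $0$ nor $1$. If $M=ABA=BAB$, the two expressions for $M$ give $AM=qMA$ and $AM=q^2MA$, so $MA=0$. Since $MA=qBA^3$ and $A^3B=q^3BA^3$, we again obtain $A^3B=BA^3=0$. The block argument then shows that, for $J$ as in (\ref{J}), the solutions of (\ref{yb1}) with $JK=qKJ$ are the matrices $\diag(K_1,0)$ with $J_0K_1=qK_1J_0$ and $J_0K_1J_0=K_1J_0K_1$.
\end{remark}

Theorem \ref{main} leaves a quadratic equation for $K_1$. When the Jordan blocks of $J_0$ are large, Lemma \ref{key} makes this equation linear. Let $J_t(0)$ be the $t\times t$ matrix with ones on the superdiagonal and zeros elsewhere. The case $m=1$ of the next result is in \cite[Theorem 3.2]{azdh}.

\begin{corollary}\label{large}
Suppose that $J_0=\diag(J_{t_1}(0),\ldots,J_{t_m}(0))$ with every $t_i\ge5$. Then the matrices $K_1$ of Theorem \ref{main} are the $m\times m$ block matrices whose $(i,j)$ block, of size $t_i\times t_j$, vanishes outside its upper right $2\times2$ corner and equals
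\[
\begin{bmatrix}y_{ij}&x_{ij}\\0&-y_{ij}\end{bmatrix}
\]
in that corner, with arbitrary $x_{ij},y_{ij}\in\mathbb C$.
\end{corollary}

\begin{proof}
Write $N=J_0$, and let $L$ satisfy $NL=-LN$ and $N^3L=0$. For $t\ge5$, the kernel of $J_t(0)^3$ is spanned by the unit vectors $e_1,e_2,e_3$, and the range of $J_t(0)^2$ is spanned by $e_1,\ldots,e_{t-2}$. So the kernel of $N^3$ lies in the range of $N^2$, and $L=N^2Z$ for some matrix $Z$. It follows that
\[
LNL=LN^3Z=-N^3LZ=0,\qquad\text{while}\qquad NLN=-N^2L.
\]
By Lemma \ref{key}, every anti-commuting solution for $N$ is such an $L$. The anti-commuting solutions are therefore exactly the matrices $L$ with $NL=-LN$ and $N^2L=0$, and these also satisfy $LN^2=0$.

The conditions $N^2L=LN^2=0$ say that each block of $L$ vanishes outside its upper right $2\times2$ corner. If that corner is $\left[\begin{smallmatrix}y&x\\u&v\end{smallmatrix}\right]$, then the corresponding block of $NL+LN$ has corner $\left[\begin{smallmatrix}u&v+y\\0&u\end{smallmatrix}\right]$ and is zero elsewhere. Hence $NL=-LN$ means that $u=0$ and $v=-y$ in every block.
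\end{proof}

\section{Numerical Examples}

We write $E_{ij}$ for the matrix whose only nonzero entry is a $1$ in position $(i,j)$. The first example has a pair of opposite eigenvalues, the situation that needs separate treatment in \cite{azdh}.

\begin{example}
Let
\[
A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\0&0&1&0\end{bmatrix}.
\]
This matrix has rank $3$ and characteristic polynomial $\lambda^2(\lambda^2-1)$, so $A=WJW^{-1}$ with $J=\diag(J_2(0),1,-1)$. The matrices that anti-commute with $J_0=J_2(0)$ are $K_1=\left[\begin{smallmatrix}w&x\\0&-w\end{smallmatrix}\right]$. For them $J_0K_1J_0=0$ and $K_1J_0K_1=-w^2J_0$, which forces $w=0$. By Theorem \ref{main}, the anti-commuting solutions of (\ref{yb1}) are $K=xE_{12}=x(J-J^3)$. Those of (\ref{yb}) are therefore
\[
B=x(A-A^3)=x(E_{12}-E_{14}),\qquad x\in\mathbb C.
\]
\end{example}

\begin{example}\label{four}
Let $A=J_4(0)$. Comparing entries in $AB=-BA$ gives
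\[
B=\begin{bmatrix}w&z&y&x\\0&-w&-z&-y\\0&0&w&z\\0&0&0&-w\end{bmatrix}.
\]
If $B$ solves (\ref{yb}), then $A^3B=0$ by Lemma \ref{key}, so $w=0$. With $w=0$ we have $ABA=-zE_{14}$ and $BAB=z^2E_{14}$. The anti-commuting solutions are thus given by
\[
w=0,\qquad z\in\{0,-1\},\qquad x,y\in\mathbb C.
\]
For $z=-1$ we get $A^2B=-E_{14}\ne0$. Hence the exponent $3$ in Lemma \ref{key} cannot be replaced by $2$, and the bound $5$ in Corollary \ref{large} cannot be replaced by $4$.
\end{example}

\begin{remark}
The family $z=-1$ is missing from the list for a single Jordan block in \cite[Theorem 3.2]{azdh}, and hence from \cite[Corollary 3.8]{azdh} when the nilpotent block has size four. It is excluded there by means of a $(2,5)$ entry, which a $4\times4$ matrix does not have. The family does occur as a diagonal block in Example 4.2 of that paper, and the omission does not affect its main theorem.
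\end{remark}

\section{Conclusions}

The reduction theorem of \cite{azdh} follows from one comparison of signs, which shows that $A^3$ annihilates every anti-commuting solution of (\ref{yb}) on both sides. The argument uses nothing about the nonzero eigenvalues of $A$, and it works equally for $AB=qBA$ with $q\ne0,1$.

As in \cite{azdh}, the theorem reduces the problem to a nilpotent coefficient and does not parametrize the solutions for every such coefficient. Corollary \ref{large} does so when all nilpotent Jordan blocks have size at least five. For smaller blocks the remaining equation can be nonlinear, as Example \ref{four} shows.

\end{document}
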